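# Attainable covariances in binary networks beyond equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of stochastic binary units are used to represent distributions and to produce activity with prescribed statistics. With logistic gain and symmetric couplings they generate the means and covariances of every strictly positive binary distribution. We determine which other gain functions share this property, for asynchronous networks with arbitrary couplings but no self-couplings or hidden units. A continuous sigmoidal gain with values in (0,1) has it at every network size if and only if its log-odds is asymptotically linear along some sequence of input scales. Threshold units with Gaussian noise fail this test: at some size, an open set of admissible means and covariances is out of their reach. One self-coupling per unit removes this restriction. For a class of smooth gains that includes Gaussian noise, we also show that means bounded away from 0 and 1, together with cross-covariances and their slopes of small spectral norm, are generated exactly, with a bound independent of network size.

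## I. Introduction

Collective activity in large systems is commonly summarized by means and pairwise covariances. For binary variables, the standard dynamical model behind such data is the kinetic Ising model [1,2]. With logistic gain and symmetric couplings it relaxes to a Boltzmann distribution [3], whose parameters can be chosen to match the first two moments of any strictly positive distribution [4, Theorem 3.3]. Pairwise models of neuronal recordings rest on this guarantee [5].

The guarantee uses detailed balance, which is generally lost when the couplings are directed or the gain is not logistic. A threshold unit receiving Gaussian noise, for example, has an error function as its gain. Dahmen, Bos and Helias [6] derived a cumulant expansion for the covariances of individual pairs in networks outside equilibrium. By inverting its Gaussian truncation, they obtained an approximate recipe for a network of noisy threshold units with desired means and covariances. The recipe succeeds only if a variance that it computes is non-negative. This raises a question about the networks themselves: which means and covariances can they generate at all?

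One might expect them to generate everything. Directed networks have about twice as many parameters as there are moments, and networks with Gaussian noise closely approximate Boltzmann machines in simulations [7].

We show that this expectation is correct for small covariances, uniformly in the number of units, and wrong in general. Whether a gain function generates all covariances is decided by its tails, through a condition that is both necessary and sufficient. Logistic and Laplace noise satisfy it, while Gaussian and power-law noise do not. All results concern the exact stationary state of finite networks.

## II. Moments of the stationary state

We consider $N$ units $n_k\in\{0,1\}$, each updated at the points of an independent Poisson process of rate one. At an update, unit $k$ becomes active with probability

$$F_k=f(h_k),\qquad h_k(\mathbf n)=\sum_{l\ne k}J_{kl}n_l-\theta_k. \tag{1}$$

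A *gain function* $f:\mathbb R\to(0,1)$ is continuous and non-decreasing, with limits $0$ and $1$. It describes a hard threshold with additive noise. A non-zero noise amplitude that differs between units can be absorbed into the rows of $\mathbf J$ and into $\theta_k$. We take $J_{kk}=0$ except in Section VI.

Let $\partial_k\phi$ be the value of $\phi$ at $n_k=1$ minus its value at $n_k=0$. The generator of the dynamics is

$$\mathcal L\phi=\sum_k(F_k-n_k)\,\partial_k\phi. \tag{2}$$

There is a unique stationary distribution $p$, which is positive and continuous in the parameters. We denote averages by $\langle\cdot\rangle$ and set $m_k=\langle n_k\rangle$, $c_{kl}=\mathrm{Cov}(n_k,n_l)$ and $q_{kl}=\mathrm{Cov}(F_k,n_l)$. The slope of the covariance function at lag $0+$ is $q_{kl}-c_{kl}$, and stationarity gives [2,6]

$$m_k=\langle F_k\rangle,\qquad c_{kl}=\tfrac12(q_{kl}+q_{lk})\quad(k\neq l). \tag{3}$$

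We call $(\mathbf m,\mathbf C)$ *admissible* if it belongs to a strictly positive distribution on $\{0,1\}^N$. Collect the $n_k$ and the products $n_kn_l$, $k<l$, in a vector $T(\mathbf n)$. Admissible pairs correspond to the interior points of the convex hull of the $T(\mathbf n)$.

## III. Small covariances at any network size

We call $f$ *regular* if it is twice continuously differentiable, $f'>0$, $f''$ is bounded, and for some constant $K$

$$f'(h+\zeta)^2\le K f(h)\,(1-f(h))\qquad\text{for all } h \text{ and } |\zeta|\le1. \tag{4}$$

Logistic, Gaussian and Cauchy noise give regular gains. We write $\|\cdot\|$ for the spectral norm and $\mathbf Q^\circ$ for the off-diagonal part of $\mathbf Q$.

**Theorem 1.** *Let $f$ be regular and $0<\mu\le\frac12$. There is $\varepsilon>0$, depending only on $f$ and $\mu$, with the following property. For every $N$, every $\mathbf m^*\in[\mu,1-\mu]^N$ and every matrix $\mathbf Q^*$ with zero diagonal and $\|\mathbf Q^*\|\le\varepsilon$, some network has $\mathbf m=\mathbf m^*$ and $\mathbf Q^\circ=\mathbf Q^*$.*

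By (3), the symmetric part of $\mathbf Q^*$ prescribes the cross-covariances, and its antisymmetric part prescribes their slopes. The theorem covers typical matrices with random signs and entries a small multiple of $N^{-1/2}$, which is the scaling of strongly coupled networks.

*Proof.* Constants $K$ depend only on $f$ and $\mu$. Appendix A shows that, for $\|\mathbf J\|\le\delta$ with $\delta$ small and arbitrary thresholds,

$$\mathrm{Var}\,\phi\le\sum_j\langle(\partial_j\phi)^2\rangle,\qquad \partial_jF_k=f'(h_k)J_{kj}+R_{kj},\quad\|\mathbf R\|\le K\delta^2. \tag{5}$$

Set $b_k^*=f^{-1}(m_k^*)$, $\mathbf S=\mathrm{diag}(f'(b_k^*))$ and $\mathbf V=\mathrm{diag}(m_k^*(1-m_k^*))$. Consider the networks $\mathbf h=\mathbf J(\mathbf n-\tilde{\mathbf m})+\mathbf b$ with

$$\|\mathbf J\|\le\delta,\quad J_{kk}=0,\quad |b_k-b_k^*|\le1,\quad\tilde{\mathbf m}\in[0,1]^N.$$

On this compact convex set of parameters define

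$$\tilde{\mathbf m}\mapsto\mathbf m,\qquad\mathbf b\mapsto\mathbf b+\mathbf m^*-\mathbf m,\qquad\mathbf J\mapsto\mathbf J+\mathbf S^{-1}(\mathbf Q^*-\mathbf Q^\circ)\mathbf V^{-1}. \tag{6}$$

Afterwards clip each $b_k$ to its interval, and rescale $\mathbf J$ to norm $\delta$ if its norm is larger. By Brouwer's theorem this map has a fixed point.

At the fixed point $\langle h_k\rangle=b_k$, and (5) gives $\mathrm{Var}\,h_k\le\delta^2$. Hence $|m_k-f(b_k)|\le K\delta$. If $m_k<m_k^*$, the fixed point would require $b_k=b_k^*+1$, which contradicts this bound for small $\delta$. The case $m_k>m_k^*$ is excluded in the same way. Therefore $\mathbf m=\mathbf m^*$, $|b_k-b_k^*|\le K\delta$ and $\langle(f'(h_k)-S_{kk})^2\rangle\le K\delta^2$.

For every unit vector $\mathbf z$, (5) now gives

$$\mathrm{Var}(\mathbf z\cdot\mathbf n)\le1,\qquad\mathrm{Var}\big(\mathbf z\cdot(\mathbf F-\mathbf S\mathbf h)\big)\le K\delta^4.$$

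By the Cauchy–Schwarz inequality, $\|\mathbf Q-\mathbf S\mathbf J\mathbf C\|\le K\delta^2$. Thus $\|\mathbf Q\|\le K\delta$, and (3) gives $\|\mathbf C-\mathbf V\|\le K\delta$. It follows that $\|\mathbf Q^\circ-\mathbf S\mathbf J\mathbf V\|\le K\delta^2$.

The image of $\mathbf J$ in (6) therefore has norm at most $K(\varepsilon+\delta^2)$. For $\varepsilon=\delta^2$ and small $\delta$ this is below $\delta$. No rescaling occurs, so $\mathbf Q^\circ=\mathbf Q^*$. ∎

## IV. Gain functions that generate all covariances

Beyond small covariances, the relevant quantity is the log-odds $\psi=\ln[f/(1-f)]$.

**Theorem 2.** *For a gain function $f$ and networks of the form (1), the following are equivalent.*

*(a) There is a sequence $u_j\to\infty$ such that*

$$\psi(xu_j)/\psi(u_j)\to x\qquad\text{for all }x\in[-1,1]. \tag{7}$$

*(b) For every $N$, every admissible $(\mathbf m,\mathbf C)$ and every antisymmetric matrix $\mathbf A$, some network with $\frac12(\mathbf J-\mathbf J^T)=\mathbf A$ generates $(\mathbf m,\mathbf C)$.*

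*(c) For every $N$, the pairs generated by networks are dense among the admissible pairs.*

Condition (7) holds whenever both tails of the noise decay exponentially at the same rate. It fails for unequal exponential rates, for power laws, and for tails $\exp(-|h|^\alpha)$ with $\alpha\ne1$. Clearly (b) implies (c). Section V shows that (c) implies (a).

*Proof that (a) implies (b).* Let $T^*$ be the target moment vector. Consider the networks

$$h_k=\partial_k(\lambda\cdot T)+(\mathbf A\mathbf n)_k,$$

where $\lambda$ collects the biases and the symmetric couplings. By a standard consequence of Brouwer's theorem, the continuous map $\lambda\mapsto\langle T\rangle$ takes the value $T^*$ if

$$\lambda\cdot(\langle T\rangle-T^*)>0\quad\text{on some sphere } |\lambda|=\text{const}. \tag{8}$$

Take $|\lambda|=u_j/(2\sqrt N)$, so that $|h_k|\le u_j$ for large $j$. Since $\psi$ is monotone, the convergence in (7) is uniform. With $\hat\lambda=\lambda/|\lambda|$ and $\beta_j=\psi(u_j)/(2\sqrt N)\to\infty$, we obtain

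$$\psi(h_k)=\beta_j\,\partial_k(\hat\lambda\cdot T)+o(\beta_j),$$

uniformly in $\hat\lambda$ and $\mathbf n$. Each transition rate is thus within a factor $e^{o(\beta_j)}$ of the rate of the logistic dynamics for the Boltzmann weight $\exp(\beta_j\hat\lambda\cdot T)$.

By the Markov chain tree theorem [8, Chapter 6], the stationary probability of a state is proportional to a sum over spanning trees directed toward it, each contributing the product of its $2^N-1$ rates. Hence $p$ is also within a factor $e^{o(\beta_j)}$ of the Boltzmann distribution, and

$$\hat\lambda\cdot\langle T\rangle\to\max_{\mathbf n}\hat\lambda\cdot T(\mathbf n)$$

uniformly in $\hat\lambda$. Since $T^*$ is an interior point, this maximum exceeds $\hat\lambda\cdot T^*$ by at least a fixed positive amount. This proves (8). ∎

## V. Covariances that cannot be generated

For $x\neq0$ we define the probability that a unit acts against its input, and the associated cost:

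$$w(x)=\begin{cases}f(x)&x<0\\1-f(x)&x>0,\end{cases}\qquad\chi(x)=-\ln w(x).$$

**Proposition.** *Let $x=(x_1,\dots,x_r)$ be a list of non-zero integers. Let $\mathcal Y$ be a finite non-empty family of such lists $y$, each with $\sum_j|y_j|>\sum_l|x_l|$. There is a binary distribution, depending only on $x$ and $\mathcal Y$, with the following property. If its first two moments are a limit of those of networks with gain $f$, then there are arbitrarily large $t$ with*

$$\sum_l\chi(x_lt)\le\sum_j\chi(y_jt)\qquad\text{for all }y\in\mathcal Y. \tag{9}$$

For Gaussian noise, $\chi(h)\sim h^2/2$. The choice $x=(3)$, $y=(2,2)$ would then require $9\le8$. A whole neighborhood of the corresponding moments is unattainable, and this neighborhood contains an open set of admissible pairs.

*Proof that (c) implies (a).* Under (c), the moments of every binary distribution are such a limit. Fix an integer $M$. Let $x$ contain each of $\pm1,\dots,\pm M$ once, together with $M$ further ones.

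For each $1\le|a|\le M$, put two modifications of $x$ into $\mathcal Y$. The first replaces an entry $a$ by $|a|+1$ ones. The second replaces $|a|-1$ ones by an entry $a$. After cancelling common terms, (9) reads

$$(|a|-1)\chi(t)\le\chi(at)\le(|a|+1)\chi(t).$$

As $|h|\to\infty$, we have $\chi(h)\to\infty$ and $\psi(h)=\mathrm{sign}(h)\chi(h)+o(1)$. For a large enough such $t$, therefore, $|\psi(at)-a\chi(t)|\le2\chi(t)$ for all integers $|a|\le M$. Set $u_M=Mt$. Monotonicity gives $\psi(zu_M)/\psi(u_M)=z+O(1/M)$ for $z\in[-1,1]$, which is (7). ∎

*Proof of the Proposition.* The target lives on a *core* $L=\{1,\dots,r\}$ and further units, which we call *helpers*. The moments of all units are prescribed. We identify a state with its set of active units.

For the core units with $x_l>0$ we exchange the labels $0$ and $1$. This acts affinely on the moments and preserves the form (1), except that these units now have gain $1-f(-h)$.

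Appendices B–E construct the target and establish the following. Along any sequence of networks whose moments converge to it, there are numbers $t_l\to\infty$ for $l\in L$ and a constant $c>0$ such that eventually:

1. $p(S)=o(1)$ for every $S\subseteq L$.
2. $F_l(S)\le w(x_lt_l)$ for every $l\in L$ and $S\subseteq L$.
3. $p(L)\ge c\prod_jw(y_jt_k)$ for every $k\in L$ and $y\in\mathcal Y$.
4. $p(L)\ge c\,F_o(S)$ for every helper $o$ and every $S\subsetneq L$.

Property 3 forces a flow of probability into the state $L$, from which the core decays. Stationarity requires an equal flow back out of the states $S\subsetneq L$, and properties 2 and 4 limit that flow.

To make this precise, set $t=\min_lt_l$ and $\rho_l=4r\,w(x_lt)$, which is eventually at most $\frac12$. Define $\varphi(S)=\prod_{l\in L\setminus S}\rho_l$ for $S\subseteq L$, and $\varphi=1$ whenever a helper is active.

If a helper is active, then $\mathcal L\varphi\le0$. In the state $L$, each core unit switches off at rate at least $\frac12$, so $\mathcal L\varphi\le-\frac14$. In a state $S\subsetneq L$ there are three contributions:

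- Core activations contribute at most $\varphi(S)/4$, by property 2.
- Core deactivations contribute at most $-\varphi(S)/4$, provided $S\neq\emptyset$.
- Helper activations contribute at most $Np(L)/c$, by property 4.

Consequently

$$0=\langle\mathcal L\varphi\rangle\le-\frac{p(L)}4+\frac{p(\emptyset)}4\prod_l\rho_l+\frac{N\,p(L)}c\sum_{S\subsetneq L}p(S).$$

Property 1 gives $p(L)=o\big(\prod_lw(x_lt)\big)$. Comparing with property 3 for a unit with $t_k=t$ proves (9). ∎

## VI. Self-couplings

The obstruction uses the fact that a unit does not sense its own state. For Gaussian noise, it disappears when this restriction is lifted.

**Theorem 3.** *Let $f=\Phi$ be the standard normal distribution function. If self-couplings are allowed, every admissible $(\mathbf m,\mathbf C)$ is generated by a symmetric network without additional units.*

*Proof.* Take $h_k=a(2n_k-1)+z_k/(2a)$ with $z_k=\partial_k(\lambda\cdot T)$. Unit $k$ switches on at rate $\Phi(-a+z_k/2a)$ and off at rate $\Phi(-a-z_k/2a)$. As $a\to\infty$, these rates divided by $\Phi(-a)$ converge to $e^{\pm z_k/2}$, uniformly for bounded $\lambda$. The limiting rates obey detailed balance with respect to $\exp(\lambda\cdot T)$, so $p$ converges uniformly to this Boltzmann distribution.

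Boltzmann distributions satisfy (8) on a sufficiently large sphere. The networks do so on the same sphere once $a$ is large. ∎

This construction is slow: units flip at rates of order $\Phi(-a)$.

## VII. Discussion

The shape of the gain function plays different roles in the two regimes. All regular gains generate all small covariances, consistent with the approximate theory of [6], in which the gain enters through its averaged value and slope. Near the boundary of the admissible set, the weights of long-lived states are set by rare transitions between them, and the tails become decisive.

Previous work on the inverse problem outside equilibrium mostly infers couplings from data assumed to come from a network, using weak-coupling or large-$N$ expansions [6,9,10]. Theorems 1 and 2 decide whether a network exists for prescribed data. Dettmer, Nguyen and Berg [11] observed, by counting parameters, that equal-time pair correlations cannot determine asymmetric couplings. Theorem 2(b) strengthens this: for the logistic gain, and any other satisfying (7), they place no constraint at all on the antisymmetric part.

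Attainable correlations have also been studied for static samplers, such as thresholded Gaussian vectors [12] and sequentially drawn variables [13]. The former are known to miss some binary covariance matrices. That limitation concerns a different family of distributions and does not transfer to recurrent networks, as Theorem 3 illustrates.

The closest precedent for our mechanism lies in evolutionary game theory. For fixed payoffs, the states selected at small noise depend on the noise law [14,15]. Here the couplings are free, need not be symmetric, and may compensate for the noise. The work in the Proposition lies in excluding every such compensation. The variance bound in (5) adapts the gradient method of Bakry and Émery [16] to irreversible dynamics. Spectral conditions of this kind are known for equilibrium Ising models [17].

The results have limits. The unattainable targets involve very many units, and we have determined neither the smallest such $N$ nor the size of the excluded region. They therefore do not conflict with the good numerical approximation found in [7]. The constant in Theorem 1 is not optimized. Hidden units, unequal update rates and noise-free thresholds lie outside Theorem 2, and we have not classified the gains that suffice when self-couplings are allowed.

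## VIII. Appendix

### A. Variance bound

Let $\|\mathbf J\|\le\delta\le1$ and $G_{kj}=\partial_jF_k$. The mean value theorem gives $G_{kj}=f'(h_k+\zeta)J_{kj}$ with $|\zeta|\le|J_{kj}|$. Hence the remainder in (5) obeys $|R_{kj}|\le KJ_{kj}^2$. Its absolute row and column sums are at most $K\delta^2$, and so is its norm. Since (4) bounds $f'$, we also have $\|\mathbf G\|\le K\delta$.

The flip rate $\nu_k=|F_k-n_k|$ is at least $F_k(1-F_k)$. Therefore (4) gives $\sum_kG_{kj}^2/\nu_k\le K\delta^2$.

Put $\phi_t=e^{t\mathcal L}\phi$ and $v_j=\partial_j\phi_t$. Let $\mathbf n^j$ be the state with unit $j$ flipped. Applying the discrete product rule to (2) yields

$$\dot v_j=\mathcal Lv_j-v_j+\sum_kG_{kj}\,v_k(\mathbf n^j),\qquad|v_k(\mathbf n^j)-v_k(\mathbf n)|=|\partial_kv_j|\quad(k\ne j).$$

Stationarity implies $\langle v\mathcal Lv\rangle=-\frac12\sum_k\langle\nu_k(\partial_kv)^2\rangle$ for every function $v$. Moreover,

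$$|G_{kj}\,v_j\,\partial_kv_j|\le\tfrac12\nu_k(\partial_kv_j)^2+\frac{G_{kj}^2}{2\nu_k}v_j^2.$$

Combining these relations gives

$$\tfrac12\tfrac{d}{dt}\langle|\mathbf v|^2\rangle\le(-1+K\delta+K\delta^2)\langle|\mathbf v|^2\rangle.$$

For small $\delta$, the quantity $\langle|\mathbf v|^2\rangle$ thus decays at least as fast as $e^{-t}$. Finally $\mathrm{Var}\,\phi=\int_0^\infty\sum_k\langle\nu_kv_k^2\rangle\,dt$ and $\nu_k\le1$, which proves (5).

### B. Imposing an inequality by ground states

Fix $x$ and $\mathcal Y$, and set

$$\xi_l=|x_l|+\frac1{2r},\qquad E_0(S)=\sum_{l\in S}\xi_l,\qquad\xi=E_0(L),\qquad U=\xi+5.$$

A *landscape* is a non-negative quadratic function

$$E(S\cup Z)=E_0(S)+\sum_{o\in Z}\ell_o(S)+\sum_{\{o,o'\}\subseteq Z}\Gamma_{oo'}, \tag{10}$$

where $S\subseteq L$ and $Z$ is a set of helpers. The affine function $\ell_o$ is the *profile* of $o$. We require

$$\ell_o(L)>0,\qquad\ell_o(S)>\xi+3\quad\text{for }S\subsetneq L. \tag{11}$$

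A *ground state* is a non-empty state with $E=0$. By (11) it contains at least two helpers. The *nominal input* to unit $i$ is $e_i=-\partial_iE$.

Any strict linear inequality with rational coefficients and no constant term among the values of $e_i$ can be written as

$$\sum_{\alpha=1}^Pe_i(Y_\alpha)<\sum_{\beta=1}^{P'}e_i(X_\beta), \tag{12}$$

with states that do not contain $i$. We pad each side with two copies of the empty state.

**Lemma.** *If (12) holds, one can add a $P\times P'$ grid of helpers to obtain a landscape that agrees with $E$ when the grid is silent. Its new ground states are exactly*

$$Y_\alpha\cup\mathrm{row}_\alpha\qquad\text{and}\qquad X_\beta\cup\{i\}\cup\mathrm{column}_\beta. \tag{13}$$

*The couplings of the grid to the old units other than $i$ are integers.*

*Proof.* We refer to rows and columns as lines, and attach $Y_\alpha$ and $X_\beta$ to the corresponding lines. The line sums of an array can be prescribed freely, provided the row total equals the column total. Integer line sums can be realized by integer entries.

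For each old unit $v$ we choose an array $\gamma^v$ on the grid, and write $\gamma^v(Z)$ for its sum over a set $Z$ of sites. For $v\ne i$, take an integer $B>\max|e_v|$. Give a line the sum $B$ if its attached state contains $v$, and $-B$ otherwise. Then lower the sum of one padding line until the totals agree. For $v=i$, choose sums with

$$e_i(Y_\alpha)+\gamma^i(\mathrm{row}_\alpha)<0<e_i(X_\beta)+\gamma^i(\mathrm{column}_\beta).$$

Inequality (12) allows the totals to agree.

Subtract $\sum_vn_v\gamma^v(Z)$ from $E$, where $Z$ is the active part of the grid. If $Z$ is a line, the unique minimizer over the old units is the one in (13). Shift this minimum to zero by adding a coupling between two sites of that line. No other line is affected.

Finally, let $\Pi(Z)$ be $|Z|$ plus a sum over pairs in $Z$. A pair on a common line of length $s$ contributes $-2/(s-1)$, and any other pair contributes a large positive number. Sites that pairwise share a line all lie on one line, and $j$ such sites give $\Pi=j(s-j)/(s-1)$. Thus $\Pi$ vanishes on the empty set and on full lines, and is positive otherwise. Adding $\Lambda\Pi$ with $\Lambda$ large makes the energy positive for all remaining $Z$ and ensures (11). ∎

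We say that the grid *imposes* (12). Appendix E shows that the actual inputs then obey the same inequality.

### C. Two kinds of templates

The *opposing input* of a flip of unit $i$ is $b=(2n_i-1)h_i$. Its nominal value is the energy change of the flip. The flip rate is non-increasing in $b$ and tends to one as $b\to-\infty$. For $b>0$, one direction of flipping has rate $w(b)$ and the other has rate $w(-b)$. After the relabeling in Section V, activation of a core unit $l$ has rate $w(b\,\mathrm{sign}\,x_l)$.

**Pump templates.** We build one for each $k\in L$ and $y\in\mathcal Y$. To each entry $y_j$ assign a *climbing* flip of unit $k$, in the direction whose rate is $w(b\,\mathrm{sign}\,y_j)$. Insert an extra flip between consecutive climbing flips of equal direction. Append one if necessary, so that the last flip is an activation. Let $s-1$ be the total number of flips, and take helpers $a_1,\dots,a_s$.

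Consider the path that starts with these helpers and $L\setminus\{k\}$ active, and with $k$ ready for its first flip. For $m=s,\dots,2$ it flips $k$ and then switches off $a_m$. Its last move switches off $a_1$ and reaches $L$.

Give the start energy zero, and put $\eta=1/(8s)$. The $j$-th climbing flip changes the energy by $|y_j|-\eta$. Every other move except the last changes it by $-\eta$. All energies after the start are then positive. The energy $E^*$ before the last move exceeds $\sum_j|y_j|-\frac14>\xi$, so the last move also descends.

For $m\ge2$, let $E_m$ be the affine function on the core that equals the two path energies with helpers $a_1,\dots,a_m$ active, and grows by $U$ for each silent unit of $L\setminus\{k\}$. Let $E_1(S)=E^*+U|L\setminus S|$. For large $\Lambda$,

$$E=E_0+\sum_{m=1}^sn_{a_m}(E_m-E_{m-1})+\Lambda\sum_{m=2}^sn_{a_m}(1-n_{a_{m-1}})$$

is a landscape with the assigned path energies. Its only ground state is the start of the path.

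Define $t_k=-h_k(\emptyset)/\xi_k$, whose nominal value is one. The following inequalities hold for the nominal inputs, and we impose each by its own grid:

- **(P1)** $h_k(S)<-|x_k|t_k$ for every $S\subseteq L\setminus\{k\}$.
- **(P2)** The opposing input of the $j$-th climbing flip is below $|y_j|t_k$.
- **(P3)** The opposing input of every other move is negative.

**Guard templates.** List the profiles that occur in the pump templates, including their grids. Add the *standard* profiles $U$ and $U\pm n_l$ for $l\in L$. Let $D\ge U$ be the largest value of $\ell(L)$ on this list, and add one more profile, $1+D|L\setminus S|$.

For each profile $\ell$ on the list, take three helpers $o,a,a'$ with profiles $\ell$, $1+D|L\setminus S|$ and $U$, respectively. Couple them by

$$\Gamma_{aa'}=-(\xi+1+U),\qquad\Gamma_{oa}=1-\ell(L),\qquad\Gamma_{oa'}=\xi+2.$$

With the whole core active, the path

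$$\{a,a'\}\to\{a,a',o\}\to\{a,o\}\to\{a\}\to\emptyset$$

has energies $0,\ \xi+3,\ \xi+2,\ \xi+1,\ \xi$. Non-empty states without $a$ have positive energy. So do states with $a$ and $S\ne L$, because $D>\xi$ and $D\ge\ell(L)$. The only ground state is thus $g=L\cup\{a,a'\}$. We impose:

- **(G1)** $h_o(S)<h_o(g)$ for every $S\subsetneq L$, which holds nominally by (11).
- **(G2)** The opposing inputs of the last three moves are negative.

We say that this template *guards* $o$.

Its grid helpers need guards as well, so we reduce their profiles to standard ones. Because (G1) and (G2) concern inputs to helpers, each grid helper $d$ has a profile $\Lambda+\sum_l\gamma_ln_l$ with integers $\gamma_l$. Choose an integer $s\ge\max(2,\Lambda,\sum_l|\gamma_l|)$ and functions $\sigma_1,\dots,\sigma_s\in\{0,\pm n_1,\dots,\pm n_r\}$ with sum $\sum_l\gamma_ln_l$.

Replace $d$ by copies $d_1,\dots,d_s$. Writing $j$ for the number of active copies, substitute $n_d=j/s$ in $E$ and add

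$$\sum_m\Big(n_{d_m}-\frac js\Big)\sigma_m+\Big(U-\frac\Lambda s\Big)\frac{j(s-j)}{s-1}. \tag{14}$$

The substitution preserves non-negativity, since $E$ is affine in $n_d$. The first term of (14) has modulus at most $2j(s-j)/s$. Hence (14) vanishes for $j\in\{0,s\}$ and is positive otherwise. The ground states are unchanged, with all copies taking the place of $d$. The copy $d_m$ has profile $U+\sigma_m$, and other profiles are unaffected.

After doing this for every grid helper of every guard template, all profiles in all templates belong to the finite list.

### D. Assembling the target

Form a bipartite multigraph whose vertices are the templates and the listed profiles. Each helper of a template is an edge joining that template to its profile.

This graph has a finite cover with no cycle shorter than eight. To construct it, attach to each vertex all binary vectors indexed by the edges, and let traversal of an edge flip its own coordinate. A cycle in this cover projects to a closed walk that never reverses immediately and uses each edge an even number of times. The edges used contain a cycle, so the shortest cycle length at least doubles. Two repetitions suffice.

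The vertices lying over profiles are the helpers of the final system. Each vertex lying over a template defines a *module*, a copy of that template on its neighbors and on the common core $L$. By the covering property, every helper is guarded in some module. Since there are no cycles of length two, four or six:

- The helpers of a module are distinct.
- Two modules share at most one helper.
- Helpers that pairwise share a module all lie in one module.

Define $E$ by (10). For a pair within a module, take $\Gamma_{oo'}$ from the template. For every other pair, take it large and positive. Then $E$ is a landscape whose ground states are exactly those of the modules. The target is the uniform distribution on these ground states.

### E. Networks approaching the target

Suppose the first two moments of a sequence of networks converge to those of the target. Since $E$ is quadratic, $\langle E\rangle\to0$, and all states of positive energy lose their probability.

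Each ground state of the form (13) contains a pair of helpers, from two sites of its line, that occurs in no other ground state. The moment of this pair forces the probability of that state to converge to its target value. The one remaining ground state of a module contains a pair of helpers that occurs only in ground states of that module, so its probability converges as well. These limits sum to one. Hence $p(\emptyset)\to0$ too, which proves property 1.

The total rate of leaving any state is at most $N$. For states differing in one unit, stationarity therefore gives

$$N\,p(\mathbf n')\ge p(\mathbf n)\,\mathrm{rate}(\mathbf n\to\mathbf n'). \tag{15}$$

Flipping $i$ in a state (13) leads to a state of vanishing probability, so the rate of this flip tends to zero. Consequently

$$h_i(Y_\alpha\cup\mathrm{row}_\alpha)\to-\infty,\qquad h_i(X_\beta\cup\mathrm{column}_\beta)\to+\infty,$$

where the second limit uses $J_{ii}=0$. Every grid helper lies in exactly one row and one column. Its coupling to $i$ cancels when the column terms are subtracted from the row terms, which leaves

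$$\sum_\alpha h_i(Y_\alpha)-\sum_\beta h_i(X_\beta)\to-\infty.$$

Every imposed inequality thus holds for the actual inputs, with a diverging margin.

Applied to (P1) at $S=\emptyset$, this gives $(\xi_k-|x_k|)t_k\to\infty$, so $t_k\to\infty$. For general $S$, (P1) gives property 2.

Along a pump path, the climbing flips have rates at least $w(y_jt_k)$ by (P2). All other moves eventually have rates at least $\frac12$ by (P3). The path starts in a ground state, whose probability stays bounded away from zero. Iterating (15) proves property 3.

Along the path of a module that guards $o$, the same argument with (G2) gives $p(L)\ge c\,F_o(g)$. By (G1), $F_o(g)\ge F_o(S)$ for every $S\subsetneq L$. This proves property 4.
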